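# A short proof of the dimension bounds for randomized robust controller synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Vidyasagar (2001) bounded the VC-dimension of robust stabilization, and the Pollard dimension of weighted $H_\infty$- and $H_2$-norm minimization. His setting has scalar strictly proper plants, proper controllers whose coefficients are polynomials in $l$ parameters, and a stable weight. His proofs quote a theorem on polynomial inequalities that rests on real algebraic geometry. We prove that theorem and all three control bounds by elementary means, with smaller constants. The main step is to minimize a penalty function associated with a sign pattern. At the minimizer at most $l$ signs are wrong, and once these are specified, a count of monomials limits the number of possible minimizers. The argument uses no Bézout theorem, Morse theory or bound on connected components, and it needs no Routh, Hurwitz or Jury test.

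*Keywords:* Robust control; Randomized algorithms; VC-dimension; Sign patterns; Penalty functions

## 1. Introduction

Many worst-case problems of robust control are NP-hard. One response is to draw plants at random and choose a controller that performs well on the sample. This is justified when the sample averages approach the true averages uniformly over all controllers, a property called uniform convergence of empirical means (UCEM).

Vidyasagar (2001) obtained this property from explicit dimension bounds. His central result, Theorem 4 of that paper, concerns scalar feedback loops of order $\delta_c$ whose controller coefficients are polynomials of degree $\beta_y$ in $l$ parameters. It says that robust stabilization has VC-dimension at most

$$2l\lg(4e\,\delta_c^2\beta_y),$$

where $\lg=\log_2$. His Theorems 5 and 6 are the analogues for weighted $H_\infty$- and $H_2$-norms. All three depend on his Theorem 3, quoted from Vidyasagar (1997), which gives the bound $2l\lg(4ert)$ for a Boolean formula in $t$ polynomial inequalities of degree $r$. Later control papers, such as Chamanbaz et al. (2014), also quote this result.

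Most of the difficulty lies in that quoted theorem. Bounds of this kind are due to Goldberg and Jerrum (1995) and Karpinski and Macintyre (1997), and go back to Milnor (1964) and Warren (1968). The simplest earlier proof known to us is the one presented by Anthony and Bartlett (1999, Chapters 7 and 8). This route has four stages:

1. Sard's theorem makes the intersections of the hypersurfaces regular.
2. A topological argument bounds the number of cells by the numbers of components of these intersections.
3. The components are counted by nondegenerate critical points.
4. The critical points are counted by Bézout's theorem.

The recent treatment of components of Pfaffian sets by Lotz and Natarajan (2026) also passes through Sard's theorem and a theorem of Bézout type. Rónyai, Babai and Ganapathy (2001) found a short linear algebra proof for *zero* patterns, but it does not distinguish positive values from negative ones.

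Here we replace the four stages by one unconstrained minimization and one count of monomials. The only remnant of Sard's theorem is the elementary fact that a polynomial map $\mathbb R^l\to\mathbb R^{l+1}$, being locally Lipschitz, has an image of measure zero. The argument also applies to a polynomial that has been set to zero on some of the regions cut out by its zero set. Closed-loop stability then becomes a single inequality. Our Theorems 1–4 imply Vidyasagar's Theorems 3–6, respectively.

Several ingredients are borrowed.

- A small generic shift of the polynomials is standard in proofs of Warren's bound.
- Adding high even powers of the variables to obtain finitely many critical points is a known device of computational algebra. Lemma 1 is of this kind; see Hanzon and Jibetean (2003) and Basu, Pollack and Roy (2006, Chapter 12).
- Quadratic penalties go back to Courant (1943).
- Encoding a labelling by a few indices and some side information is the sample compression idea of Littlestone and Warmuth (1986).
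- Our description of stability is a guardian map in the sense of Saydy, Tits and Abed (1990).

The contribution is the penalty argument of Lemma 2, which we have not found in the literature, and its application to the control problems.

## 2. The controller synthesis problem

Plants are indexed by $x\in X$, and controllers by $y\in Y\subseteq\mathbb R^l$. As in Vidyasagar (2001), they are scalar real rational functions

$$G(x,s)=\frac{n_G(x,s)}{d_G(x,s)},\qquad K(y,s)=\frac{n_K(y,s)}{d_K(y,s)}.$$

For all $x\in X$ and $y\in Y$, their degrees in $s$ satisfy

$$\deg n_G<\deg d_G\le\alpha_s,\qquad \deg n_K\le\deg d_K=\beta_s.$$

The coefficients of $n_K$ and $d_K$ are polynomials in $y$ of degree at most $\beta_y$. Degree in $y$ always means total degree, and $l,\alpha_s,\beta_y\ge1$. The dimension bounds need no assumption about the dependence on $x$.

Put $\delta_c:=\alpha_s+\beta_s$. The loop is *stable* if the polynomial

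$$\theta:=n_Gn_K+d_Gd_K$$

is Hurwitz, that is, if all its roots have negative real part.

A cost $g:X\times Y\to[0,1]$ defines the family $\mathscr G:=\{g(\cdot,y):y\in Y\}$. In each problem below, an unstable loop has cost $1$. A stable loop has cost $0$ in robust stabilization. In weighted norm minimization it has cost

$$\frac{J}{1+J},\qquad J:=\|W(1+GK)^{-1}\|_p,\quad p\in\{2,\infty\}.\tag{2.1}$$

For fixed $x$, the degree of $\theta$ is the same for all $y\in Y$, and is at most $\delta_c$. If this degree is zero, then $G=0$ and the cost does not depend on $y$. Such an $x$ satisfies Definition 2 below trivially, so we assume $\deg\theta\ge1$ when checking that definition.

## 3. A sufficient condition for finite dimension

### 3.1. Definitions

Write $\mathbf 1[\cdot]$ for the indicator of a condition. Points $x_1,\dots,x_N$ are *P-shattered* by $\mathscr G$ if there are $c_1,\dots,c_N\in[0,1]$ for which the vectors

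$$\big(\mathbf 1[g(x_i,y)\ge c_i]\big)_{i=1}^N,\qquad y\in Y,\tag{3.1}$$

exhaust $\{0,1\}^N$. The Pollard dimension $\text{P-dim}(\mathscr G)$ is the supremum of such $N$. For binary costs it is the VC-dimension, $\text{VC-dim}(\mathscr G)$.

The *pattern* of real functions $f_1,\dots,f_M$ at $y$ is the vector $(\mathbf 1[f_j(y)>0])_{j=1}^M$. Throughout, $r$ and $t$ are positive integers.

**Definition 1.** A *clipped polynomial* of degree at most $r$ is a continuous function $f:\mathbb R^l\to\mathbb R$ that agrees on the set $\{f\ne0\}$ with one polynomial of degree at most $r$.

Every polynomial is an example. More generally, let $p$ be a polynomial, and let $A\subseteq\{p\ne0\}$ be a set whose indicator $\mathbf 1_A$ is locally constant on $\{p\ne0\}$. Then $p\mathbf 1_A$ is a clipped polynomial, since $|p\mathbf 1_A|\le|p|$ gives continuity at the zeros of $p$.

**Definition 2.** The family $\mathscr G$ has *type* $(r,t)$ if the following holds for every $x\in X$, every $c\in(0,1)$ and every finite $Z\subseteq Y$. There are $t$ clipped polynomials of degree at most $r$ whose pattern at $z\in Z$ determines whether $g(x,z)<c$.

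### 3.2. Counting patterns

Let

$$w(y):=y_1^{2r+2}+\dots+y_l^{2r+2}.$$

**Lemma 1.** *If $\mu>0$ and $Q$ is a polynomial of degree at most $2r$, then $\mu w+Q$ has at most $(2r+1)^l$ critical points in $\mathbb R^l$.*

**Proof.** The critical point equations express each $y_i^{2r+1}$ as a polynomial of smaller total degree. By repeated substitution, every polynomial agrees on the critical set with a linear combination of the $(2r+1)^l$ monomials whose exponents are all at most $2r$. On any $k$ distinct points, polynomials realize the whole $k$-dimensional space of real functions. Hence $k$ critical points can exist only if $k\le(2r+1)^l$. □

**Lemma 2.** *Clipped polynomials $f_1,\dots,f_M$ of degree at most $r$ have at most*

$$(2r+1)^l\sum_{k=0}^l\binom Mk$$

*distinct patterns on $\mathbb R^l$.*

**Proof.** Let $p_j$ be the polynomial associated with $f_j$. For each pattern $\sigma$ that occurs, fix a point $z_\sigma$ with that pattern. Choose $\rho>0$ so that the compact set $B:=\{w\le\rho\}$ contains all these points.

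*Shift.* Choose $\gamma_1,\dots,\gamma_M>0$ so small that the functions $h_j:=f_j-\gamma_j$ still have pattern $\sigma$ at each $z_\sigma$. Any $l+1$ of the $p_j$ map $\mathbb R^l$ onto a null subset of $\mathbb R^{l+1}$. We can therefore also require that no $l+1$ of the equations $p_j=\gamma_j$ have a common solution. Since $h_j=0$ implies $p_j=\gamma_j$, no $l+1$ of the $h_j$ have a common zero. By compactness there is an $\eta$ with $0<\eta<\min_j\gamma_j^2$ such that

$$\sum_{j\in I}h_j(y)^2>\eta\qquad\text{whenever }y\in B\text{ and }|I|>l.\tag{3.2}$$

*Minimize.* Fix $\sigma$ and define

$$\Phi(y):=\frac\eta\rho\,w(y)+\sum_{j:\,\sigma_j=1}\min\{h_j(y),0\}^2+\sum_{j:\,\sigma_j=0}\max\{h_j(y),0\}^2.$$

This function is continuous and tends to infinity with $\|y\|$, so it has a minimizer $y^*$. Let $I$ be the set of positions at which the pattern of $h_1,\dots,h_M$ at $y^*$ differs from $\sigma$. Then

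$$\frac\eta\rho\,w(y^*)+\sum_{j\in I}h_j(y^*)^2=\Phi(y^*)\le\Phi(z_\sigma)\le\eta.$$

Thus $y^*\in B$, and (3.2) gives $|I|\le l$.

*Differentiate.* If $f_j(y^*)\ne0$, then $h_j=p_j-\gamma_j$ near $y^*$. The $j$th penalty term is then differentiable at $y^*$, with gradient $2h_j\nabla p_j$ if $j\in I$ and zero otherwise. If $f_j(y^*)=0$, then $h_j(y^*)^2=\gamma_j^2>\eta$. In that case $j\notin I$, and the $j$th term vanishes near $y^*$. Consequently $y^*$ is a critical point of the polynomial

$$\frac\eta\rho\,w+\sum_{j\in I}(p_j-\gamma_j)^2,$$

which depends on $\sigma$ only through $I$.

*Count.* There are at most $\sum_{k\le l}\binom Mk$ choices of $I$. For each of them, Lemma 1 leaves at most $(2r+1)^l$ choices of $y^*$. The pair $(I,y^*)$ determines $\sigma$: take the pattern of the $h_j$ at $y^*$ and flip the entries in $I$. □

### 3.3. The dimension bound

**Theorem 1.** *If $\mathscr G$ has type $(r,t)$, then*

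$$\text{P-dim}(\mathscr G)\le\tfrac54\,l\lg[8(2r+1)t].$$

*In particular, if $g(x,y)$ is the truth value of a Boolean formula in $t$ inequalities $\tau_i(x,y)>0$, with each $\tau_i$ a polynomial in $y$ of degree at most $r$, then*

$$\text{VC-dim}(\mathscr G)\le\tfrac54\,l\lg(24rt)<2l\lg(4ert).$$

**Remarks.** The factor $5/4$ comes from the arithmetic below and could also be extracted from earlier pattern counts. Lemma 2 is not a numerical improvement on the best of those counts.

**Proof.** Fix $x_1,\dots,x_N\in X$ and $c_1,\dots,c_N\in(0,1)$. Let $Z$ contain one parameter for each vector (3.1) that occurs. On $Z$, these vectors are determined by the pattern of $Nt$ clipped polynomials. By Lemma 2, their number is at most

$$\Pi(N):=(2r+1)^l\sum_{k=0}^l\binom{Nt}{k}.\tag{3.3}$$

Now suppose the points are P-shattered. The thresholds must be positive. Lowering them slightly preserves the $2^N$ vectors, so we may take them in $(0,1)$. The binomial theorem and the inequality $e^{1/8}<2^{1/5}$ give

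$$2^N\le\Pi(N)\le(2r+1)^l(8t)^l\Big(1+\frac1{8t}\Big)^{Nt}\le[8(2r+1)t]^l\,2^{N/5}.$$

Taking logarithms proves the first assertion. The second follows from $2r+1\le3r$ and

$$\tfrac54\lg(40u)<2\lg(4eu)\qquad(u\ge1),\tag{3.4}$$

which holds because $40^{5/4}<101<16e^2$. □

## 4. Robust stabilization

**Theorem 2.** *Under the assumptions of Section 2, the robust stabilization family satisfies*

$$\text{VC-dim}(\mathscr G)\le\tfrac54\,l\lg(40\,\delta_c\beta_y)<2l\lg[4e(\alpha_s+\beta_s)^2\beta_y].$$

**Remarks.** The right-hand side is Vidyasagar's bound. In the middle expression the closed-loop order is not squared, because one inequality replaces the $\delta_c$ Hurwitz inequalities.

We use the resultant $\operatorname{Res}(P,Q)$ of univariate polynomials of formal degrees $n$ and $n'$. It is the determinant of their Sylvester matrix, which has size $n+n'$, and it vanishes if both leading coefficients vanish. If $P$ has leading coefficient $P_n\ne0$ and roots $\lambda_1,\dots,\lambda_n$, it equals $P_n^{n'}\prod_iQ(\lambda_i)$.

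**Lemma 3.** *Let $d(y,s)=\sum_{k=0}^nd_k(y)s^k$, where $n\ge1$ and the $d_k$ are real polynomials of degree at most $\beta_y$. Put*

$$R(y):=\operatorname{Res}\big(d(y,s),d(y,-s)\big),\qquad H:=\{y\in\mathbb R^l:d_n(y)\ne0,\ d(y,\cdot)\text{ is Hurwitz}\}.$$

*Then $R>0$ on $H$, and $R\mathbf 1_H$ is a clipped polynomial of degree at most $2n\beta_y$.*

**Proof.** The degree bound follows from the size of the determinant. If $d_n=0$, then $R=0$. Otherwise, in terms of the roots of $d$,

$$R=d_n^{2n}\prod_{i,k}(-\lambda_i-\lambda_k).$$

On $H$ the real factors are positive and the others occur in conjugate pairs, so $R>0$.

A root $\lambda$ on the imaginary axis produces the factor $-\lambda-\bar\lambda=0$. Hence, wherever $R\neq0$, the polynomial $d$ has degree $n$ and no root on that axis. By continuity of the roots, $\mathbf 1_H$ is locally constant there. □

**Proof of Theorem 2.** For fixed $x$, apply Lemma 3 to $\theta$. A parameter $y\in Y$ is stabilizing exactly when $(R\mathbf 1_H)(y)>0$. Thus $\mathscr G$ has type $(2\delta_c\beta_y,1)$. Now use Theorem 1, the inequality $8(4\delta_c\beta_y+1)\le40\delta_c\beta_y$, and (3.4). □

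## 5. Weighted norm minimization

Let $W=n_W/d_W$ be real and proper, with $d_W$ Hurwitz. The weighted sensitivity is

$$F:=\frac W{1+GK}=\frac ad,\qquad a:=n_Wd_Gd_K,\quad d:=d_W\theta.$$

As in the proof of Theorem 5 of Vidyasagar (2001), its order is measured by this denominator, so that $\delta_w:=\delta_c+\deg d_W$.

For fixed $x$, the polynomial $d$ has the same degree $\nu\le\delta_w$ for all $y\in Y$. The coefficients of $a$ and $d$ have degree at most $\beta_y$ in $y$. For $c\in(0,1)$ and $b:=c/(1-c)$, the cost (2.1) satisfies

$$g(x,y)<c\iff\text{the loop is stable and }J<b.$$

Stability is tested by one clipped polynomial of degree at most $2\delta_c\beta_y$. It remains to find a second one that tests $J<b$ on stable loops.

### 5.1. The $H_\infty$-norm

**Theorem 3.** *With the assumptions above and $p=\infty$,*

$$\text{P-dim}(\mathscr G)\le\tfrac54\,l\lg(512\,\delta_w\beta_y)<2l\lg[8e\beta_y\delta_w(2\delta_c+2\delta_w+1)].$$

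**Proof.** Fix $x$, $c$ and a finite set $Z\subseteq Y$. For $\epsilon>0$ define the real polynomials

$$q_\epsilon(y,\omega):=b^2|d(y,\mathrm i\omega)|^2-|a(y,\mathrm i\omega)|^2-\epsilon(1+\omega^{2\nu}),\qquad \Delta_\epsilon(y):=\operatorname{Res}(q_\epsilon,\partial_\omega q_\epsilon).$$

The formal degrees in $\omega$ are $2\nu$ and $2\nu-1$, so $\Delta_\epsilon$ has degree at most $2\beta_y(4\nu-1)$ in $y$.

For a stabilizing $z\in Z$, the ratio $|d(z,\mathrm i\omega)|^2/(1+\omega^{2\nu})$ lies between two positive constants. Hence, for all sufficiently small $\epsilon>0$,

$$J<b\iff q_\epsilon(z,\omega)>0\text{ for all }\omega\in\mathbb R.\tag{5.1}$$

Moreover, $\Delta_\epsilon(z)$ is a nonzero polynomial in $\epsilon$, because its coefficient of $\epsilon^{4\nu-1}$ is $-\operatorname{Res}(1+\omega^{2\nu},2\nu\omega^{2\nu-1})\ne0$. We can therefore fix one $\epsilon$ such that (5.1) holds and $\Delta_\epsilon(z)\ne0$ for every stabilizing $z\in Z$.

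Let

$$A:=\{y\in\mathbb R^l:\Delta_\epsilon(y)\ne0,\ q_\epsilon(y,\cdot)>0\text{ on }\mathbb R\}.$$

Where $\Delta_\epsilon\ne0$, the polynomial $q_\epsilon(y,\cdot)$ has degree $2\nu$ and simple roots. Under a small change of $y$, simple real roots persist, nonreal roots stay nonreal, and the leading coefficient keeps its sign. Thus $\mathbf 1_A$ is locally constant there.

It follows that $\Delta_\epsilon^2\mathbf 1_A$ is a clipped polynomial, and it is positive at a stabilizing $z\in Z$ exactly when $J<b$. So $\mathscr G$ has type $(4\beta_y(4\delta_w-1),2)$, and Theorem 1 gives the first bound.

For the comparison, $512^{5/4}<2^{12}<(32e)^2$ and $\delta_c\le\delta_w$ give

$$\tfrac54\lg(512\,\delta_c\delta_w\beta_y)<2\lg(32e\,\delta_c\delta_w\beta_y)\le2\lg[8e\beta_y\delta_w(2\delta_c+2\delta_w+1)].\tag{5.2}$$

Since $\delta_c\ge1$, this completes the proof. □

### 5.2. The $H_2$-norm

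Here $W$ is taken strictly proper, since otherwise the norm is infinite for every loop. Thus $\deg a<\nu$.

**Theorem 4.** *With the assumptions above and $p=2$,*

$$\text{P-dim}(\mathscr G)\le\tfrac54\,l\lg[80(\delta_w+1)\beta_y]<2l\lg[8e(\delta_c+1)(\delta_w+1)\beta_y].$$

**Remarks.** Like Vidyasagar, we use the classical rational expression for $J^2$ (Newton, Gould and Kaiser, 1967). Its derivation is included.

**Proof.** Fix $x$ and $c$, and let $R$ be the resultant that Lemma 3 associates with $d$. For a stabilizing $y$, consider

$$a(s)a(-s)=u(s)d(-s)+v(s)d(s),\qquad\deg u,\deg v<\nu.$$

This is a system of $2\nu$ linear equations for the coefficients of $u$ and $v$. Its determinant is $\pm R(y)$, and $R(y)>0$. By Cramer's rule, the coefficient of $s^{\nu-1}$ in $u$ is $U(y)/R(y)$, where $U$ is a polynomial of degree at most $(2\nu+1)\beta_y$.

We have $F(s)F(-s)=u(s)/d(s)+v(s)/d(-s)$, and this function is $O(|s|^{-2})$ at infinity. Close the contour in the left half-plane. Only $u/d$ has poles there, and all its poles are enclosed. Summing its residues gives

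$$J^2=\frac1{2\pi}\int_{-\infty}^{\infty}|F(\mathrm i\omega)|^2\,d\omega=\frac{U}{d_\nu R},$$

where $d_\nu$ is the leading coefficient of $d$.

Hence, on stable loops, $J<b$ is equivalent to the polynomial inequality $b^2d_\nu^2R-d_\nu U>0$. So $\mathscr G$ has type $(2(\delta_w+1)\beta_y,2)$. Apply Theorem 1 and (3.4). □

**Remarks.** Vidyasagar's three bounds remain valid if $\deg d_K$ may drop below $\beta_s$ on $Y$, with $K$ still proper. Split $Y$ according to this degree into at most $\beta_s+1\le\delta_c$ parts, and apply (3.3) to each. Shattering then implies $2^N\le\delta_c\Pi(N)$. The first bound in each of Theorems 2–4 gains at most a factor $\delta_c$ inside the logarithm, which (3.4) and (5.2) absorb.

## 6. Sample complexity

The passage from a pattern count to the UCEM property is due to Vapnik and Chervonenkis (1971). We record a standard version. Let $x_1,\dots,x_m$ be independent samples from any probability measure on $X$, and put

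$$D:=\sup_{y\in Y}\Big|\frac1m\sum_{i=1}^mg(x_i,y)-\mathbb E\,g(x,y)\Big|.$$

We assume that each $g(\cdot,y)$ and the suprema in this section are measurable.

Three textbook facts are used (Boucheron, Lugosi and Massart, 2013). In them, $\xi_1,\dots,\xi_m$ are independent uniform signs, independent of the samples.

1. *Symmetrization.* For a class of $[0,1]$-valued functions $h$ and i.i.d. samples $\zeta_i$, we have $\mathbb E\sup_h|\sum_i(h(\zeta_i)-\mathbb Eh)|\le2\,\mathbb E\sup_h|\sum_i\xi_ih(\zeta_i)|$.
2. *Maximal inequality.* For nonempty $V\subseteq\{0,1\}^m$, we have $\mathbb E\max_{v\in V}|\sum_i\xi_iv_i|\le\sqrt{2m\ln(2|V|)}$.
3. *Bounded differences.* Suppose a function of $m$ independent variables changes by at most $1/m$ when one variable changes. Then it exceeds its mean by more than $u>0$ with probability at most $e^{-2mu^2}$.

**Theorem 5.** *Suppose $\mathscr G$ has type $(r,t)$ and satisfies the measurability assumption. For $\varepsilon>0$, we have $\Pr\{D>\varepsilon\}\le e^{-m\varepsilon^2/2}$ whenever*

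$$m\varepsilon^2\ge32\big(\ln2+l\ln[(2r+1)(mt+1)]\big).$$

*In particular, $\mathscr G$ has the UCEM property.*

**Proof.** If $c$ is uniform on $(0,1)$, then $g(x,y)=\mathbb E_c\mathbf 1[g(x,y)\ge c]$. Attach an independent threshold $c_i$ of this kind to each $x_i$. By Jensen's inequality, $\mathbb ED$ is at most the expected uniform deviation for these indicators. Facts 1 and 2 and the count (3.3) then give

$$\mathbb ED\le2\sqrt{\frac{2\ln(2\Pi(m))}{m}}.$$

Since $\Pi(m)\le[(2r+1)(mt+1)]^l$, the hypothesis gives $\mathbb ED\le\varepsilon/2$. Apply Fact 3 with $u=\varepsilon/2$. □

## 7. Conclusions

A pattern of polynomial inequalities of degree $r$ in $l$ variables can be encoded by at most $l$ indices and one of at most $(2r+1)^l$ critical points. A quadratic penalty produces this encoding without any study of the topology of the solution sets. Combined with continuity of polynomial roots and a residue computation, it proves Vidyasagar's dimension bounds for scalar robust stabilization and weighted $H_\infty$- and $H_2$-norm minimization. These bounds determine how many random plants suffice. They do not address the cost of minimizing the resulting empirical average.
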